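# Tight Bounds on Schedule Instance Enumeration without Lookahead in Mobile-Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile-edge computing (MEC), an offloaded job must be uploaded, processed and downloaded before its deadline. The algorithm $\mathtt{LHJS}$ of Gao, Kumar and Easwaran approximates the maximum energy saving within a factor of 23. It first lists up to $\Delta^3$ triples of start times for each way of mapping a job, where $\Delta$ is the time horizon. We determine how far these lists can be shortened when, as in $\mathtt{LHJS}$, a job's list does not depend on jobs released later. With $N$ jobs and $K$ triples per mapping, the best randomized listing rule loses a worst-case factor of
$$\Theta\Big(\min\Big\{N,\ 1+\frac{\log\Delta}{\log(K\log\Delta)}\Big\}\Big).$$
The lower bound holds with one access point, one server and equal savings, even if the final schedule is chosen optimally from the lists. Uniform sampling attains the upper bound. Hence lists of length $\Delta^{\varepsilon}$ suffice for a constant ratio, and lists of length $\Delta^{o(1)}$ do not. If only servers are contended, the term $N$ becomes $\log(N+1)$. We also show that the linear programs behind $\mathtt{LHJS}$ cannot certify a ratio below 7.

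## I. Introduction

MEC lets a battery-powered end device (ED) save energy by sending a job through an access point (AP) to a nearby server. Jobs compete for the uplink, the server and the downlink. A scheduler must therefore choose three machines and three start times for every job that it accepts.

Gao, Kumar and Easwaran [1] formalized this as the Energy Maximization Job Scheduling problem ($\mathsf{EMJS}$), and called one complete choice for a job a *schedule instance*. Their two algorithms lie at opposite extremes. The offline algorithm $\mathtt{LHJS}$ lists every instance of every job and rounds two linear programs (LPs) over these lists. Its ratio is 23, but its running time is pseudo-polynomial, and the experiments in [1] attribute the growth in running time to the number of instances. The online heuristic $\mathtt{LBS}$ picks at most one instance when a job is released.

In both algorithms, the candidates for a job are fixed without looking at later jobs. This paper studies the whole range between them. If only $K$ triples of start times may be kept for each mapping, how much of the optimal saving can survive?

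Write $\Gamma=1+\log\Delta/\log(K\log\Delta)$, with logarithms to base 2. Our contributions are as follows.

- We prove that every randomized listing rule without lookahead loses a factor $\Omega(\min\{N,\Gamma\})$. For such rules, keeping the ratio 23 requires $K=\Omega(\Delta^{1/23})$. Any fixed loss below $3/2$ requires $K=\Omega(\Delta^3)$, the order used in [1] (Section IV).
- We prove that $K$ uniform samples per mapping lose only $O(\min\{N,\Gamma\})$. The trade-off is thus tight in $N$, $\Delta$ and $K$ simultaneously (Section V).
- We prove that the optimal loss is $\Theta(\min\{\log(N+1),\Gamma\})$ when jobs compete only for servers. Communication contention therefore makes the dependence on $N$ exponentially worse (Section VI).
- We give seven-job inputs on which the LP bounds of [1] exceed the optimum by a factor approaching 7 (Section VII).

## II. Related Work

Earlier studies fall into three groups: approximation algorithms, reductions of LP size, and online scheduling.

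*Approximation algorithms.* The closest results are $\mathtt{LHJS}$ [1] and the $(2m+1)$-approximation for $m$-machine flow shops by Ben Yamin *et al.* [2]. Both are pseudo-polynomial and build on split-interval scheduling [3]. Polynomial-time algorithms are known for two-machine flow shops [2] and for jobs with a single operation [4], with recent improvements for unit weights [5], [6]. These algorithms choose start times after reading the entire input. They do not bound the loss of lists built job by job.

*LP size.* Boland *et al.* [7] studied the cost of coarse time grids experimentally. Akchen and Mišić [8] analyzed random sampling of LP columns and obtained additive error bounds. Sampling columns is therefore not a new idea. Our contribution is a worst-case multiplicative guarantee and a proof that no rule without lookahead has a better order. Tiwary *et al.* [9] proved lower bounds on LP size for makespan scheduling, in the different setting of extension complexity.

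*Online scheduling.* Nested intervals of geometrically varying length are a standard source of lower bounds [10], [11], and we borrow this device. Commitment to jobs with deadlines is studied in [12], and online algorithms that keep several solutions are studied in [13], [14]. The lower bounds for interval scheduling rely on early decisions about *which* jobs to keep. In our model that decision is made with full hindsight, so rigid intervals cause no loss at all.

To our knowledge, no bound on this trade-off was previously known, even for a single machine.

## III. System Model and Problem Formulation

### A. System Model

We use the model of [1]. The machines are uplink virtual APs (vAPs), servers and downlink vAPs, with at most $M$ of each kind. Each job has a release time, a deadline and at most $R$ coverage windows. Each server offers at most $C$ allocation options $c\in(0,1]$. Times are integers, and an operation with start $t$ and duration $p\ge1$ occupies $[t,t+p)$. A deadline is the last slot that the job may use.

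A *mapping* of a job consists of an upload window, a server, an allocation option and a download window. A job has at most $MCR^2$ mappings. A mapping fixes the three machines, the three durations, the two forwarding delays and the saved energy. Only the start times remain free.

Subtract from each start time the durations and delays that precede it, and call the results $x_1,x_2,x_3$. The schedule instances of the mapping are then the integer points of
$$Q=\{x\in\mathbb R^3:\ x_1\le x_2\le x_3,\ \ a\le x_1\le b,\ \ a'\le x_3\le b'\},\tag{1}$$
where the integers $a,b,a',b'$ come from the windows, the release time and the deadline. We ignore mappings with no instance or no positive saving.

After replacing $b$ by $\min\{b,b'\}$ and $a'$ by $\max\{a,a'\}$, the three coordinates lie in ranges of lengths
$$s_1=b-a,\qquad s_2=b'-a,\qquad s_3=b'-a',$$
with $s_1,s_3\le s_2$. The mapping has at most $\prod_i(s_i+1)$ instances.

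A *schedule* contains at most one instance per job. In each slot, a vAP serves at most one operation, and the allocations on a server sum to at most 1. We write $e(\mathcal S)$ for the total saving of a schedule $\mathcal S$, and $OPT$ for its maximum. An instance is *light* if $c\le1/2$, and *heavy* otherwise.

Our examples have zero forwarding delays and prescribe durations and savings directly. They can be realized in the energy model of [1]: use unit data rates, set the data sizes to the transfer durations, set the local processing time to one slot, and choose the local power to give the required saving.

### B. Problem Formulation

**Definition 1 ($K$-rule).** A $K$-rule lists at most $K$ instances for each mapping of each job. The lists of a job may depend on the machines, on $N$ and $\Delta$, on a shared random seed, and on all jobs released no later than that job. There is no limit on computation.

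**Definition 2 (Loss).** Let $OPT_{\rm list}$ be the largest saving of a schedule that uses only listed instances. The loss of a rule is the supremum of $OPT/\mathbf E[OPT_{\rm list}]$ over inputs with $OPT>0$, at most $N$ jobs, and all slots in $\{1,\dots,\Delta\}$. Let $\rho(N,\Delta,K)$ be the infimum of the loss over all $K$-rules.

Throughout, $N,K\ge1$ and $\Delta\ge4$. The first step of $\mathtt{LHJS}$ is a $\Delta^3$-rule, and $\mathtt{LBS}$ is a 1-rule. An algorithm that selects its schedule from the lists has approximation ratio at least the loss of its rule.

## IV. Lower Bounds for Instance Enumeration

### A. A Chain of Jobs with Hidden Offsets

*Motivation.* We give each job a hidden correct position. All later jobs upload just before this position and download just after it. A job that starts too early blocks all their uploads. A job that starts too late also finishes too late, and blocks all their downloads.

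**Lemma 1.** *Let $L\ge2$ and $q\ge3$ be integers. There is a distribution over inputs with $L$ jobs of unit saving, static EDs, one machine of each kind and horizon $4(2q)^{L-1}$, such that $OPT=L$ always, while every $K$-rule satisfies*
$$\mathbf E[OPT_{\rm list}]\le 1+\frac{2K(L-1)}{q-2}.$$

*Proof.* The server has the single option $c=1/L$, so it can run all jobs at once. Put $p_j=(2q)^{L-j}$. For $j<L$, put $w_j=p_j/q=2p_{j+1}$, and draw $h_j$ independently and uniformly from
$$\{2w_j,\,3w_j,\,\dots,\,(q-1)w_j\}.\tag{2}$$
Let $h_L=0$, $\gamma_1=1$, $\sigma_1=1+2p_1$, and
$$\gamma_{j+1}=\gamma_j+h_j-w_j,\qquad \sigma_{j+1}=\sigma_j+h_j+p_j.$$
Define $U_j=[\gamma_j,\gamma_j+2p_j)$ and $D_j=[\sigma_j,\sigma_j+2p_j)$. By (2),
$$U_{j+1}=[\gamma_j+h_j-w_j,\ \gamma_j+h_j)\subseteq U_j,$$
$$D_{j+1}=[\sigma_j+h_j+p_j,\ \sigma_j+h_j+p_j+w_j)\subseteq D_j.$$

Job $j$ has release time $\gamma_j$ and deadline $\sigma_j+2p_j-1\le4p_1$. Its upload and download each take $p_j$ slots. Its processing takes $\sigma_j-\gamma_j-p_j$ slots, which is positive because $U_1$ ends where $D_1$ begins.

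The job has one mapping. Measuring offsets from its release, its instances are the triples $0\le x_1\le x_2\le x_3\le p_j$. Such an instance uploads during $[\gamma_j+x_1,\gamma_j+x_1+p_j)\subseteq U_j$ and downloads during $[\sigma_j+x_3,\sigma_j+x_3+p_j)\subseteq D_j$.

The instance $(h_j,h_j,h_j)$ avoids $U_{j+1}$ and $D_{j+1}$, which contain all transfers of later jobs. These instances form a schedule, so $OPT=L$.

For $j<L$, call an instance of job $j$ *accurate* if $|x_1-h_j|<w_j$. An inaccurate instance is of one of two kinds.

- If $x_1\le h_j-w_j$, its upload contains $U_{j+1}$, because $x_1+p_j\ge h_j$.
- If $x_1\ge h_j+w_j$, then $h_j+w_j\le x_3\le p_j$, so its download contains $D_{j+1}$.

In either case it conflicts with every instance of every later job. Thus every job in a schedule, except the one of largest index, uses an accurate instance.

Release times strictly increase, so the list of job $j$ is determined by the seed and $h_1,\dots,h_{j-1}$. A fixed instance is accurate for at most two of the $q-2$ values in (2). The list therefore contains an accurate instance with probability at most $2K/(q-2)$. Summing over $j<L$ proves the lemma. ∎

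**Theorem 1.** *The following hold even for static EDs, unit savings and one machine of each kind.*

*(a) Every $K$-rule has loss $\Omega(\min\{N,\Gamma\})$.*

*(b) Fix $\alpha\ge1$ and let $N>\alpha$. A $K$-rule with loss at most $\alpha$ has $K=\Omega(\Delta^{1/\lfloor\alpha\rfloor})$, where the constant depends on $\alpha$.*

*Proof.* By averaging, the bound of Lemma 1 holds for some fixed input, with the expectation taken over the seed alone.

For (a), let
$$L_0=\Big\lfloor\frac{\log\Delta}{\log(8K\log\Delta)}\Big\rfloor\ge\Big\lfloor\frac{\Gamma-1}{4}\Big\rfloor,\qquad L=\min\{N,L_0\}.$$
If $L<2$, then $\min\{N,\Gamma\}<9$ and the claim is trivial. Otherwise take $q=2KL+2$. Since $L\le\log\Delta$, the horizon is at most $(8KL)^L\le\Delta$. Lemma 1 gives $\mathbf E[OPT_{\rm list}]\le2$, so the loss is at least $L/2$.

For (b), take $L=\lfloor\alpha\rfloor+1$ and $q=\lfloor\frac12(\Delta/4)^{1/(L-1)}\rfloor$, with $\Delta$ large enough that $q\ge3$. Lemma 1 gives $2K(L-1)/(q-2)\ge L/\alpha-1$, and the right side is a positive constant. ∎

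### B. Small Loss Requires Cubic Lists

**Theorem 2.** *Let $N\ge3$ and $p=\lfloor\Delta/4\rfloor\ge3$. Every $K$-rule has loss at least $3/\big(2+K/\binom p3\big)$. In particular, any fixed loss below $3/2$ requires $K=\Omega(\Delta^3)$.*

*Proof.* Use one machine of each kind, full server allocation and unit savings. The first job has release time 1, deadline $4p-1$ and three operations of duration $p$. Its instances are the triples $0\le x_1\le x_2\le x_3\le p-1$. Choose uniformly one of the $\binom p3$ instances with $x_1\ge2$, and let $t_1<t_2<t_3$ be its start times.

Add two jobs without slack, whose operations are respectively
$$[t_1-1,t_1),\quad[t_1,t_2),\quad[t_2,t_3)$$
and
$$[t_1+p,t_2+p),\quad[t_2+p,t_3+p),\quad[t_3+p,t_3+p+1).$$
Both are released after time 1. On the $i$-th machine, the gap between them is exactly $[t_i,t_i+p)$, so $OPT=3$.

Every other instance of the first job moves some operation by between 1 and $p-1$ slots, and so conflicts with an added job. The chosen instance is listed with probability at most $K/\binom p3$. Hence $\mathbf E[OPT_{\rm list}]\le2+K/\binom p3$, and averaging completes the proof. ∎

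## V. An Order-Optimal Enumeration Algorithm

The rule $\mathtt{Sample}$ (Algorithm 1) matches Theorem 1(a) without looking at any other job.

> **Algorithm 1: Uniform Instance Sampling ($\mathtt{Sample}$)**
>
> 1. **for** each job and each of its mappings **do**
> 2. &emsp;list $K$ independent, uniformly random integer points of $Q$.

*Motivation.* The samples will usually miss every instance of an optimal schedule. We therefore replace each optimal instance by a distribution. This distribution must be diffuse enough for the samples to hit it, yet the distributions together must not overload any machine. Section V-A shows that these two properties suffice, and Section V-B constructs the distributions.

As in [1], split an optimal schedule into its light and heavy instances. Let $\mathcal S$ be the part with the larger saving, so that $e(\mathcal S)\ge OPT/2$. Define the *demand* of an operation to be its allocation if it is a light server operation, and 1 otherwise. Heavy operations cannot overlap on a server, so $\mathcal S$ has the following property.

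**(F)** On each machine, the operations of $\mathcal S$ that cover any given real point have total demand at most 1.

### A. From Distributions to a Schedule

Let $\mu_j$ be the distribution from which a rule samples for the mapping that job $j$ uses in $\mathcal S$.

**Definition 3 (Spread).** For $A,B\ge1$, an $(A,B)$-spread gives each job $j$ of $\mathcal S$ a distribution $\nu_j$ on the instances of that mapping, such that:

1. $\nu_j(\ell)\le A\,\mu_j(\ell)$ for every instance $\ell$;
2. if each job follows $\nu_j$, the expected demand on every machine in every slot is at most $B$.

**Lemma 2.** *Suppose that an $(A,B)$-spread exists and that each job independently lists $K$ independent samples from $\mu_j$. Then*
$$\mathbf E[OPT_{\rm list}]\ge e(\mathcal S)\cdot\min\Big\{\frac K{4A},\frac1{16B}\Big\}.$$

*Proof.* We combine rejection sampling with the deletion argument used for $\mathtt{RandRound}$ in [1].

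Mark each sample $\ell$ of job $j$ with probability $\nu_j(\ell)/(A\mu_j(\ell))$. Each sample is then marked with overall probability $1/A$. Given that some sample is marked, the first marked sample has distribution $\nu_j$. Some sample is marked with probability at least
$$1-e^{-K/A}\ \ge\ \tfrac12\min\{1,K/A\}\ \ge\ \pi:=\min\Big\{\frac K{2A},\frac1{8B}\Big\}.$$
Using one more coin, we make each job *active* with probability exactly $\pi$, independently of the other jobs. An active job holds a listed instance distributed as $\nu_j$.

Delete an active job if, for one of its operations with demand $c$, the other active jobs place demand more than $1-c$ on that machine in the operation's first slot. The remaining instances form a schedule. Indeed, among the remaining operations that cover a given slot on a machine, all cover the first slot of the one that starts last.

Condition on the instance of an active job. In each of its three first slots, the other active jobs have expected demand at most $\pi B$. Deletion requires demand at least 1 on a vAP or at least $1/2$ on the server. By Markov's inequality, its probability is at most $4\pi B\le1/2$.

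Each job thus remains with probability at least $\pi/2$. Its saving is the same as in $\mathcal S$, because the saving depends only on the mapping. ∎

### B. Constructing the Spread

**Lemma 3.** *Let each $\mu_j$ be uniform. For every real $k\ge2$, there is an $(A,B)$-spread with $A=(19k^3)^3$ and $B=1000(1+\log_k\Delta)$.*

*Proof.* We choose real start times and then round them up. Rounding up preserves the constraints (1). Moreover, an integer lies in $[t,t+p)$ if and only if it lies in $[\lceil t\rceil,\lceil t\rceil+p)$. It therefore suffices to bound the demand before rounding.

*Step 1: target intervals.* Fix a job, and let $x^*\in Q$ be its instance in $\mathcal S$. Since $s_1,s_3\le s_2$, the polytope $Q$ contains the box
$$X=\Big[a,\ a+\frac{s_1}3\Big]\times\Big[a+\frac{s_2}3,\ a+\frac{2s_2}3\Big]\times\Big[b'-\frac{s_3}3,\ b'\Big].$$
By convexity, it also contains $(1-\lambda)x^*+\lambda X$ for $0<\lambda\le1$.

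Call $r=\lambda s_i$ the *radius* of the $i$-th operation. The smaller box gives this operation a *target* interval of start times. The target has length $r/3$ and lies within distance $r$ of the operation's start in $\mathcal S$. The three starts can be chosen independently in their targets without violating (1).

The *class* of an operation of duration $p$ is $h=\lfloor\log_kp\rfloor$. Call the operation *anchored* if $r\le k^h$, and *loose* if $r\ge k^{h+1}$. Each operation fails both conditions for at most one value
$$\lambda\in\{1,k^{-1},k^{-2},k^{-3}\}.$$
As there are three operations, we can fix $\lambda$ for this job so that each is anchored or loose. We do this for every job, and then treat each machine and each class $h$ separately.

*Step 2: anchored operations.* Choose each start uniformly in its target. Put $g=k^h$. Suppose that an anchored operation covers a point $\tau$ after being moved. Its interval in $\mathcal S$ then meets $[\tau-g,\tau+g]$ and has length at least $g$, so it contains one of $\tau-g$, $\tau$ and $\tau+g$. By (F), the anchored operations of this class place demand at most 3 on $\tau$.

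*Step 3: loose operations.* Put $P=k^{h+1}$, so that $p<P\le r$ for each loose operation of this class. Partition the time axis into blocks of length $P/9$. A target of length $r/3$ contains $m\ge3r/P-2\ge r/P$ whole blocks.

Process the operations in nondecreasing order of radius. Define the *weight* of a block as
$$\sum c\,p\,\Pr[\text{the operation starts in the block}],$$
summed over the operations processed so far, where $c$ denotes demand. The current operation selects all blocks inside its target whose weight is at most $10P$. Its start is uniform on their union.

We claim that at least $m/2$ blocks are selected. Let $t$ be the start of the current operation in $\mathcal S$. An earlier operation that contributes to one of the $m$ blocks has radius at most $r$ and duration less than $r$. Its interval in $\mathcal S$ therefore lies in $[t-2r,t+3r)$. By (F), the $m$ blocks have total weight at most $5r\le5Pm$, which proves the claim.

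An operation adds at most $cp\le P$ to a selected block, so no weight ever exceeds $11P$. Given that an operation starts in a particular block, it covers $\tau$ with probability at most $9p/P$. This probability is zero unless the block meets $(\tau-P,\tau]$, and at most 10 blocks do so. The loose operations of this class thus place expected demand at most $10\cdot11P\cdot9/P=990$ on $\tau$.

There are at most $1+\log_k\Delta$ classes, so Steps 2 and 3 give the value of $B$.

*Step 4: diffuseness.* If $s_i>0$, the $i$-th start is uniform on a set of measure at least $r/18\ge s_i/(18k^3)$. After rounding, it takes any given value with probability at most
$$\min\{1,\,18k^3/s_i\}\le\frac{19k^3}{s_i+1}.$$
The last bound also holds if $s_i=0$. The three sets were constructed deterministically, and the three starts are drawn independently. Hence $\nu_j(\ell)\le A/\prod_i(s_i+1)\le A\mu_j(\ell)$. ∎

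**Theorem 3.** *$\mathtt{Sample}$ has loss $O(\min\{N,\Gamma\})$. Consequently, with absolute constants,*
$$\rho(N,\Delta,K)=\Theta\Big(\min\Big\{N,\ 1+\frac{\log\Delta}{\log(K\log\Delta)}\Big\}\Big).$$

*Proof.* Any listed instance of the mapping with the largest saving is a schedule on its own, so the loss is at most $N$.

By Lemmas 2 and 3, the loss is also at most $\max\{8A/K,32B\}$. Take $k=2(K\log\Delta)^{1/18}$. Then $B=O(\Gamma)$ and $A/K=O(\sqrt{(\log\Delta)/K})$. The inequality $\log z\le2\sqrt z$ at $z=K\log\Delta$ gives $\sqrt{(\log\Delta)/K}\le2\Gamma$. The matching lower bound is Theorem 1(a). ∎

**Discussion.** The analysis of $\mathtt{LHJS}$ applies to any set of instances, and capacity constraints are needed only at listed start times. Running it after $\mathtt{Sample}$ therefore gives an $O(\Gamma)$-approximation whose LPs have at most $NMCR^2K$ variables. The choice $K=\lceil\Delta^\varepsilon\rceil$ gives ratio $O(1/\varepsilon)$ for $0<\varepsilon\le1$.

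The choice $K=1$ gives ratio $O(\log\Delta/\log\log\Delta)$. By Theorem 1, polylogarithmically many instances per mapping improve this by only a constant factor in the worst case. The upper bound uses $\Delta$ only to count duration classes. It therefore remains true with $\Delta$ replaced by $\max\{4,\Phi\}$, where $\Phi$ is the ratio of the longest to the shortest duration.

A fixed coarse grid does much worse. Take $n$ identical jobs with unit operations, one machine of each kind and a common window of $n+2$ slots. All $n$ jobs can be scheduled, but identical lists admit at most $K$ of them.

Theorem 1 also covers online algorithms that fix start times at release, even if they keep $K$ alternative schedules and cancel jobs with hindsight. It does not cover methods that read later jobs before choosing start times, such as column generation. In particular, it is not a running-time lower bound for $\mathsf{EMJS}$ itself.

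## VI. Systems with Only Computation Contention

Let $\rho^{\rm c}(N,\Delta,K)$ be the optimal loss over inputs in which no two jobs can access the same vAP. In such a system, a displaced operation harms only the jobs on one side of it. A large loss then requires a binary tree of jobs in place of a chain.

**Lemma 4.** $\rho^{\rm c}=\Omega(\min\{\log(N+1),\Gamma\})$, *even with one server and full allocation.*

*Proof.* Let $L=\min\{\lfloor\log(N+1)\rfloor,L_0\}$, with $L_0$ as in Theorem 1. We may again assume $L\ge2$. Take $q=2KL+2$, and define $p_j,w_j$ as in Lemma 1.

The jobs form a complete binary tree with levels $1,\dots,L$. A job at level $j$ has saving $2^{1-j}$, unit transfers on its own vAPs, and processing time $p_j$. Its processing must lie in a *range* $[u,u+2p_j)$. This is enforced by release time $u-1$ and deadline $u+2p_j$. The root has $u=2$.

Each internal job independently draws $h$ from (2). Its children receive the ranges
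$$[u+h-w_j,\ u+h)\quad\text{and}\quad[u+h+p_j,\ u+h+p_j+w_j),$$
which lie inside its own range. The horizon is $2+2p_1\le\Delta$. Starting the processing of every internal job at $u+h$ gives a schedule of all jobs, so $OPT=L$.

Call a processing start $u+y$ of an internal job accurate if $|y-h|<w_j$. Only the job's descendants depend on $h$, and they are released strictly later. Its list thus contains an accurate start with probability at most $2K/(q-2)=1/L$. The jobs for which this happens have expected total saving at most 1.

An inaccurate start covers the whole range of one child, and so excludes that child's subtree. Now fix a schedule and follow a uniformly random root-to-leaf path. The saving of any set of jobs equals the expected number of its members on the path. After each scheduled job that is inaccurate or a leaf, the path meets no further scheduled job with conditional probability at least $1/2$. Such jobs therefore have total saving at most 2.

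Thus $\mathbf E[OPT_{\rm list}]\le3$, and the loss is at least $L/3$. ∎

**Lemma 5.** $\rho^{\rm c}=O(\log(N+1))$, *already for $K=1$.*

*Proof.* For each mapping, list one instance $(a,x_2,b')$. With probability $1/3$ each, $x_2$ is the earliest value, the latest value, or a uniformly random value. We construct a $(15,\ 1+120\log(N+1))$-spread and apply Lemma 2. The vAPs are private, so it suffices to consider the jobs of $\mathcal S$ on one server.

Let a job have processing time $p$, and put $s=s_2$. Its processing lies in a window of length $W=s+p$. Give the job a *pivot* $z$ and two options.

- If $s\le4p$, the pivot is the midpoint of its processing interval in $\mathcal S$. The left and right options are the earliest and latest starts.
- If $s>4p$, the pivot is the midpoint of the window. The options are a uniform real start in the first or last quarter of the range of starts, rounded up.

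Every option satisfies condition 1 of Definition 3 with $A=15$, since $\min\{1,4/s\}\le5/(s+1)$. It also covers any given slot with probability at most $5p/W$.

Choose the left option if $[z-2W,z)$ contains no more pivots than $(z,z+2W]$, counted with multiplicity. Otherwise choose the right option. Let $n(j)\ge1$ be the number of pivots in the interval $[z-2W,z+2W]$ of job $j$.

Say that a job *strays* to slot $\tau$ if its chosen option covers $\tau$ with positive probability, but its interval in $\mathcal S$ does not contain $\tau$. Then $\tau$ lies on the chosen side of $z$, and
$$W/10\le|\tau-z|\le W.$$
The lower bound follows from $p/2\ge W/10$ in the first case, and from $s/4-p/2\ge W/10$ in the second.

Suppose that $j$ and $j'$ both stray to $\tau$ and that their window lengths satisfy $W'\ge32W$. The interval counted by $n(j)$ lies in $[\tau-3W,\tau+3W]$, which lies in the chosen half of the interval of $j'$. The other half contains at least as many pivots, so $n(j')\ge2n(j)+1$.

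Group the window lengths into classes $[w,2w)$, where $w$ is a power of two. Classes six apart differ by a factor greater than 32. The jobs that stray to $\tau$ therefore occupy at most $6\log(N+1)$ classes.

Within one class, their windows lie in $(\tau-2w,\tau+2w)$, so (F) gives $\sum cp\le4w$. Their expected demand at $\tau$ is at most $\sum5cp/w\le20$. The jobs that do not stray to $\tau$ contribute at most 1. ∎

Lemmas 4 and 5 and the upper bound of Theorem 3 give the following.

**Theorem 4.** $\rho^{\rm c}(N,\Delta,K)=\Theta(\min\{\log(N+1),\Gamma\})$.

## VII. A Limit on the LP Bounds

We finally consider the ratio when all instances are listed. The LP relaxation of $\mathsf{EMJS}$ gives each job a total mass of at most 1 over its instances and respects the capacities fractionally. The proof of the ratio 23 in [1] compares against $OPT_L+OPT_H$. These are the LP values for the light and the heavy instances, where a heavy instance counts as a full server.

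The next example applies, on several machines at once, the idea behind Spieksma's gap example for interval selection [15]: one long operation covers all positions of a short one.

**Proposition 1.** *For every integer $n\ge2$, there is an input with seven jobs and $OPT=1$ for which both the LP value and $OPT_L+OPT_H$ are at least $7n/(n+4)$.*

*Proof.* There are two pairs of vAPs and one server with options $1$ and $\varepsilon=1/(8n)$. All jobs have unit saving and lifetime $[0,8n)$, with time measured from their common release.

| Job | vAP pair | Upload: duration, window | Processing at $c=1$ | Download: duration, window |
|---|---|---|---|---|
| $A_1$ | 1 | $3n$, $[0,3n)$ | $1$ | $1$, $[5n,6n)$ |
| $A_2$ | 1 | $1$, $[0,n)$ | $6n$ | $1$, $[7n,8n)$ |
| $A_3$ | 1 | $1$, $[2n,3n)$ | $1$ | $3n$, $[5n,8n)$ |
| $A_4$ | 1 | $1$, $[2n,3n)$ | $1$ | $1$, $[5n,6n)$ |
| $B_1$ | 2 | $n$, $[0,n)$ | $6n$ | $1$, $[7n,8n)$ |
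| $B_2$ | 2 | $1$, $[0,n)$ | $6n$ | $n$, $[7n,8n)$ |
| $B_3$ | 2 | $1$, $[0,n)$ | $6n$ | $1$, $[7n,8n)$ |

The $A$-jobs parallelize perfectly, so they miss their deadlines under option $\varepsilon$. The $B$-jobs are sequential and take $6n$ slots under either option.

Job $A_1$ blocks the other $A$-jobs on the uplink, and $A_3$ blocks them on the downlink. Jobs $B_1$ and $B_2$ do the same among the $B$-jobs. Every processing interval of length $6n$ contains $[2n,6n)$, and every unit processing interval lies inside $[2n,6n)$. Hence $A_2$ conflicts with $A_4$, and every $B$-job conflicts with every $A$-job. Thus $OPT=1$.

For the fractional solution, run the $B$-jobs with option $\varepsilon$ and place all long processing operations in $[n,7n)$. Spread each unit transfer uniformly over its window, and each unit processing operation uniformly over $[3n,4n)$. With mass 1 per job, every load is at most $1+3/n+3\varepsilon\le1+4/n$. Scaling by $n/(n+4)$ makes the solution feasible. Its $A$-part and $B$-part are feasible for the heavy and light LPs, respectively. ∎

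## VIII. Conclusion

We determined, up to constant factors, how much energy saving is lost when the schedule instances of $\mathsf{EMJS}$ are shortlisted without lookahead. The factor $\Delta^3$ in $\mathtt{LHJS}$ can be reduced to any positive power of $\Delta$ while keeping a constant ratio, and no rule of this kind can reduce it further. Uniform sampling is order-optimal for the general problem. Without communication contention, the loss is at most logarithmic in the number of jobs.

The constants in our upper bounds are large, and we have not evaluated sampling experimentally. We also leave open the exact exponent of $\Delta$ needed for a given loss of at least $3/2$, and the exact integrality gap of the LPs in [1].

## References

[1] C. Gao, N. Kumar, and A. Easwaran, "Energy-efficient real-time job mapping and resource management in mobile-edge computing," arXiv:2506.12686, 2025.

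[2] L. Ben Yamin, J. Li, K. Sarpatwar, B. Schieber, and H. Shachnai, "Maximizing throughput in flow shop real-time scheduling," in *APPROX/RANDOM*, 2020.

[3] R. Bar-Yehuda, M. M. Halldórsson, J. Naor, H. Shachnai, and I. Shapira, "Scheduling split intervals," *SIAM J. Comput.*, vol. 36, 2006.

[4] A. Bar-Noy, S. Guha, J. Naor, and B. Schieber, "Approximating the throughput of multiple machines in real-time scheduling," *SIAM J. Comput.*, vol. 31, 2001.

[5] A. Armbruster, F. Grandoni, A. Tinguely, and A. Wiese, "Improved approximation algorithms for non-preemptive throughput maximization," arXiv:2603.29451, 2026.

[6] M. Cherniavskii *et al.*, "A $(12/11+\varepsilon)$-approximation for nonpreemptive throughput maximization," arXiv:2611.24201, 2026.

[7] N. Boland, M. Hewitt, L. Marshall, and M. Savelsbergh, "The price of discretizing time: A study in service network design," *EURO J. Transp. Logist.*, vol. 8, 2019.

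[8] Y.-C. Akchen and V. V. Mišić, "Column-randomized linear programs: Performance guarantees and applications," *Operations Research*, 2025.

[9] H. R. Tiwary, V. Verdugo, and A. Wiese, "On the extension complexity of scheduling," arXiv:1902.10271, 2019.

[10] R. J. Lipton and A. Tomkins, "Online interval scheduling," in *SODA*, 1994.

[11] R. Canetti and S. Irani, "Bounding the power of preemption in randomized scheduling," *SIAM J. Comput.*, vol. 27, 1998.

[12] L. Chen, F. Eberle, N. Megow, K. Schewior, and C. Stein, "A general framework for handling commitment in online throughput maximization," arXiv:1811.08238, 2018.

[13] M. M. Halldórsson, K. Iwama, S. Miyazaki, and S. Taketomi, "Online independent sets," *Theor. Comput. Sci.*, vol. 289, 2002.

[14] S. Albers and M. Hellwig, "Online makespan minimization with parallel schedules," *Algorithmica*, vol. 78, 2017.

[15] F. C. R. Spieksma, "On the approximability of an interval scheduling problem," *J. Scheduling*, vol. 2, 1999.
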